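\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Iterative Pruning is Query-Optimal at Every Sparsity Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vural and Erdogdu showed that a network pruned once learns a single-index model with soft
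sparsity $d^\alpha$ and information exponent $k$ from $\tilde O(d^{\alpha k})$ samples. This
matches their correlational statistical query (CSQ) lower bound when $\alpha\le 1/2$. We
determine how far both bounds can be improved in the query model.

For every multi-index link and every $\alpha\in(0,1]$, we show that the tolerance needed by
polynomially many queries is $\tilde\Theta(d^{-\Lambda(\alpha)/2})$, where $\Lambda$ is an explicit
piecewise linear function computed from traces of Hermite tensors. In the single-index case,
the exponent $\alpha k$ is optimal exactly when $k\le 2$ or $\alpha\le1/2$, and the known lower
bound is never tight above $1/2$. Every rational number in $(1/2,1)$ is a phase transition for
some two-index polynomial. We also determine, for each single-index direction, the best
overlap attainable in $R$ rounds of queries. For a power-law direction with $s$ nonzero entries,
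the optimal inverse squared tolerance is $\tilde\Theta(s^{1+(k-1)/(kR)})$, so every additional
round of pruning gains a polynomial factor. The bounds are attained by iterative pruning, and
they hold for both correlational and general statistical queries.
\end{abstract}

\section{Introduction}

Removing most of the weights of a neural network can improve its predictions, and removing
them over several rounds often works better than doing so at once \cite{FC19}. Vural and
Erdogdu \cite{VE24} gave a theoretical account of the first observation for index models
$y=\sigma(V^\top x)+\epsilon$, in which $V\in\R^{d\times r}$ has effectively $d^\alpha$ nonzero rows.
They prune once by comparing gradients at initialization, and then train. This takes
$\tilde O(d^{\alpha k})$ samples for a single-index polynomial of information exponent $k$, and
$\tilde O(d^{2\alpha})$ samples for a multi-index polynomial whose expected Hessian is
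invertible. They also prove that CSQ algorithms need tolerance $\tau$ with
$\tau^{-2}\ge\tilde\Omega(d^{(\alpha\wedge1/2)k})$.

These bounds differ for all $\alpha>1/2$, and they do not cover general multi-index links. They
also do not say whether pruning a second time would help. We therefore ask:
\begin{center}
\emph{By how much can any query algorithm improve on one round of pruning?}
\end{center}
We answer this question up to logarithmic factors. Our contributions are as follows.
\begin{itemize}
\item We define the \emph{sparse leap exponent} $\Lambda(\alpha)$ of a link function.
Theorem~\ref{thm:lower} shows that polynomially many queries require
$\tau^{-2}\ge\tilde\Omega(d^{\Lambda(\alpha)})$, and Theorem~\ref{thm:multi} attains this with $r$ rounds
of pruning. Both hold at every sparsity level, with no assumption on the Hessian.

\item For single-index models and $\alpha\ge1/2$, the exponent is
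\[
\Lambda(\alpha)=\alpha+\tfrac{k-1}{2}\quad(k\text{ odd}),\qquad
\Lambda(\alpha)=2\alpha+\tfrac{k-2}{2}\quad(k\text{ even}),
\]
whereas the exponents in \cite{VE24} are $k/2$ and $\alpha k$. For every link, the separation from
basis-independent query methods extends to all $\alpha<1$ (Proposition~\ref{prop:values}).

\item For every single-index direction, Theorem~\ref{thm:single} gives a scalar recursion for the
best overlap after $R$ rounds. The lower bound holds even if the learner knows the magnitudes
of the entries. It yields a strict hierarchy in $R$ and the exact worst-case price of using few
rounds (Corollary~\ref{cor:rounds}).
\end{itemize}
Our upper bounds also give sample complexity guarantees. Our lower bounds, like that of
\cite{VE24}, concern query tolerance. Section~\ref{sec:disc} explains the difference.

\subsection{Related Work}

\textbf{Query lower bounds for index models.} The CSQ complexity of dense models is
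governed by the information and leap exponents \cite{DLS22,AAM23,BBP23}. For general
statistical queries (SQ), their generative counterparts take over \cite{DPLB24,DLB25,DIKR25}.
These works give tolerance exponents of at most $k/2$. For $s$-sparse single-index models with
$s=o(\sqrt d)$, Chen et al.\ \cite{CWL25} prove an SQ bound of order $s^k$ and match it with a
gradient method. The harmonic analysis of \cite{JKMS25,LM26} identifies a ``query leap'' for dense
models, which is the analogue of our $\Lambda(1)$. Their lower bound is on the ratio $Q/\tau^2$,
where $Q$ is the number of queries, so it leaves $\tau$ unconstrained when $Q$ is a large
polynomial.

\noindent\textbf{Beyond pairwise correlations.} The closest precedent for
Theorem~\ref{thm:lower} is the work of Dudeja and Hsu \cite{DH21}, who found the exact SQ
thresholds of dense rank-one tensor PCA, including their dependence on parity. From them and
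from \cite{FPV18} we take the strategy of answering a query with its prior mean and bounding its
high moments. We need priors that are sparse, exactly orthonormal, and hard for an arbitrary
link. Our moment inequality follows the methods of \cite{AS94,AW15}; related inequalities for
random permutations appear in \cite{APS22,SS22}.

\noindent\textbf{Iterative thresholding.} Our algorithms combine two known devices, the
truncated power method \cite{YZ13} and partial traces \cite{HSSS16,DPLB24}. Xu, Wang and Eldar
\cite{XWE25} showed for sparse PCA that repeatedly reselecting the support gives a sample bound
depending on the whole magnitude profile of the signal. Algorithm~1 uses the same feedback
mechanism. Theorem~\ref{thm:single} adds a matching lower bound after each round, for every
exponent $k$.

\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for Euclidean, Frobenius and $L^2$ norms, and
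$\|Z\|_{L^\nu}=(\E\|Z\|^\nu)^{1/\nu}$. The $i$th row of $V$ is $V_{i*}$. For a symmetric tensor $T$, we
write $T[A]$ for its contraction with a tensor $A$ of lower or equal order, and $\tr T=T[I]$. The
symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$. Constants $C,c$ may depend on the
link, the noise law and the fixed parameters $\alpha,q,\beta,\eps$. They never depend on $d$, on the
hidden directions, on the tolerance or on the number of rounds.

\smallskip\noindent\textbf{Statistical model.} Let
\[
y=\sigma(z)+\epsilon,\qquad z=V^\top x,\qquad x\sim\mathcal N(0,I_d),
\]
where $\epsilon$ is independent of $x$, centered, and of finite variance. The link $\sigma:\R^r\to\R$
is fixed and satisfies $\E\sigma=0$ and $\E\sigma^2=1$. We take $r$ minimal, so $\sigma$ is not a function of
the projection of $z$ on a proper subspace. For $\alpha\in(0,1]$ and $q\in[0,2)$, we use the soft
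sparsity class of \cite{VE24},
\[
\cV_{\alpha,q}=\Big\{V\in\R^{d\times r}:\ V^\top V=I_r,\ \
\textstyle\sum_i\|V_{i*}\|^q\le r^{q/2}d^{\alpha(1-q/2)}\Big\},
\]
where for $q=0$ the sum counts nonzero rows. By H\"older's inequality, this class contains every
orthonormal matrix with at most $d^\alpha$ nonzero rows. The error of an orthonormal estimate
$\hat V\in\R^{d\times r}$ is $\err(\hat V)=r-\|\hat V^\top V\|^2$.

\smallskip\noindent\textbf{Queries.} An oracle of tolerance $\tau$ answers a query $h$ with any number
within $\tau$ of $\E h(x,y)$. We treat two models at once, each with a set $\Psi$ of label maps.
\begin{itemize}
\item CSQ: $h(x,y)=y\,h_0(x)$ with $\E h_0^2\le1$. Here $\Psi$ consists of the identity map.
\item SQ: $\E_x h(x,y)^2\le1$ for every fixed $y$, which includes all $|h|\le1$. Here $\Psi$ consists of
all measurable maps $\R\to[-1,1]$, and we assume that $\epsilon$ has a bounded density.
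\end{itemize}
An algorithm uses $R$ \emph{rounds} if it submits $R$ batches of queries, each depending only on
earlier answers and internal randomness. A gradient evaluation of a network is one round,
and pruning or reinitializing weights requires no queries.

\smallskip\noindent\textbf{Hermite tensors.} Let
$H_j(x)=(-1)^j(j!)^{-1/2}e^{\|x\|^2/2}\nabla^je^{-\|x\|^2/2}$ and $T_j^\psi=\E[\psi(y)H_j(z)]$. In one
dimension, we write $\He_j=\sqrt{j!}\,H_j$. If $\psi\in\Psi$ and $\|A\|\le1$, then
$\psi(y)\ip{A}{H_j(x)}$ is a valid query, and
\begin{equation}\label{eq:query}
\E\big[\psi(y)\ip{A}{H_j(x)}\big]=\ip{A}{V^{\otimes j}T^\psi_j}.
\end{equation}
We refer to this as \emph{querying $A$ with $\psi$}.

\section{Limitations of Query Methods: The Sparse Leap Exponent}\label{sec:lower}

In the following definition, $U$ represents the directions that have already been learned.

\begin{definition}[Sparse leap exponent]\label{def:leap}
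Let $U\subsetneq\R^r$ be a subspace. A pair of integers $(l,b)$ with $l\ge1$ and $b\ge0$ is
\emph{active at $U$} if
\[
\big(\tr^bT^\psi_{a+l+2b}\big)[u^{\otimes a}\otimes w^{\otimes l}]\neq0
\quad\text{for some }\psi\in\Psi,\ a\ge0,\ u\in U,\ w\in U^\perp .
\]
Its \emph{cost} is $\alpha l+b$. We set
\[
\Lambda(\alpha)=\max_{U\subsetneq\R^r}\ \min_{(l,b)\text{ active at }U}(\alpha l+b),
\qquad
k^\star=\max_{U\subsetneq\R^r}\ \min_{(l,0)\text{ active at }U}l .
\]
\end{definition}

Both quantities are finite (Appendix~\ref{app:prelim}). The number $k^\star$ is the information leap
exponent for CSQ and the generative leap exponent for SQ \cite{BBP23,DLB25}. For $r=1$ it is the
information or generative exponent. For a polynomial link in the CSQ model, $(l,b)$ is active at
$U$ exactly when the Hermite expansion of the iterated Laplacian $\Delta^b\sigma$ has a term of degree
$l$ in the variables of $U^\perp$.

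\begin{theorem}\label{thm:lower}
Consider either query model, and let $K=2\lceil\Lambda(\alpha)/\alpha\rceil+1$. Fix $\beta>0$. For every
algorithm that makes at most $d^\beta$ queries of tolerance
\[
\tau\ge d^{-\Lambda(\alpha)/2}\log^Kd,
\]
there are $V\in\cV_{\alpha,q}$ and an oracle for which $\E\err(\hat V)\ge1-o_d(1)$. If the algorithm
outputs a predictor $\hat f$ instead, the conclusion is
$\E(\hat f(x)-\sigma(V^\top x))^2\ge c-o_d(1)$ for a constant $c>0$.
\end{theorem}

Theorem~\ref{thm:multi} will show that this bound is tight. The next statement evaluates it.

\begin{proposition}\label{prop:values}
In either query model, the following hold.
\begin{enumerate}
\item[(a)] If $\alpha\le1/2$ or $k^\star\le2$, then $\Lambda(\alpha)=\alpha k^\star$. If $\alpha>1/2$, then
$k^\star/2+\alpha-1/2\le\Lambda(\alpha)\le\alpha k^\star$.
\item[(b)] $\Lambda(1)\ge\Lambda(\alpha)+1-\alpha$.
\item[(c)] If $r=1$ and $k^\star=k$, then $\Lambda(\alpha)=\min\{\alpha k,\ \alpha l_k+(k-l_k)/2\}$, where
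$l_k=1$ for odd $k$ and $l_k=2$ for even $k$.
\end{enumerate}
In the CSQ model, with links written up to normalization, we also have:
\begin{enumerate}
\item[(d)] The formula in (c) holds for $\sigma=\sum_{j\le r}\He_k(z_j)$ with $k\ge2$.
\item[(e)] For $\sigma=z_1z_2\cdots z_k$, we have $\Lambda(\alpha)=\alpha k$ for all $\alpha$.
\item[(f)] For $\sigma=\operatorname{Re}(z_1+\mathrm iz_2)^l+\He_{2b+1}(z_1)$ with $2\le l\le2b$, we have
$\Lambda(\alpha)=\min\{\alpha l,\ \alpha+b\}$.
\end{enumerate}
\end{proposition}

Part (d) concerns the hard class in \cite[Theorem~3.1]{VE24}, and it improves that lower bound by a
polynomial factor for every $\alpha>1/2$. By (c), the exponent $\alpha k$ of \cite[Theorem~5.1]{VE24} is
CSQ-optimal if and only if $k\le2$ or $\alpha\le1/2$. In (f), the slope changes at $\alpha=b/(l-1)$, which
can be any rational number in $(1/2,1)$.

Call an algorithm basis-independent if its worst-case error over oracles is unchanged when $V$ is
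rotated. If such an algorithm succeeds on one sparse $V$, it succeeds on all of $\cV_{1,q}$. By (b), it
then needs $\tau^{-2}$ larger than $d^{\Lambda(\alpha)}$ by a factor $\tilde\Omega(d^{1-\alpha})$.

\section{Training Procedure: Pruning in Rounds}\label{sec:alg}

\textbf{Intuition.} Suppose that $V$ has $s=d^\alpha$ rows of equal norm. There are three ways to fill
the slots of $A$ in \eqref{eq:query}. A basis vector $e_i$ reads one row and multiplies the signal by
about $s^{-1/2}$. The matrix $I_d/\sqrt d$ fills two slots, takes a trace, and multiplies the signal by
$d^{-1/2}$. A learned direction multiplies the signal by its overlap with the model. With $l$ basis
vectors and $b$ traces, the relevant entries therefore survive pruning when
$\tau^{-2}\gg d^{\alpha l+b}$. The survivors give a better direction for the next round, in which entries
removed earlier may return.

\medskip\noindent\textbf{Algorithm 1 (single-index).}
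\emph{Inputs:} $\tau$, $R$, $\eps$, the exponent $k=k^\star$, and $\psi\in\Psi$ with $T_k^\psi\ne0$.
Start with the probes $e_1,\dots,e_d$, and repeat $R$ times:
\begin{enumerate}
\item For each probe $w$ and each $0\le b\le(k-1)/2$, query
$e_i\otimes w^{\otimes(k-1-2b)}\otimes(I_d/\sqrt d)^{\otimes b}$ with $\psi$ for all $i\in[d]$. This gives one
vector of answers for each pair $(w,b)$.
\item Select the vector of largest $\ell_\infty$ norm. Set its entries of magnitude below
$(1+\eps^{-1/2})\tau$ to zero.
\item Normalize the result (use $e_1$ if it vanishes), and make it the only probe.
\end{enumerate}
Return the last probe $\hat v$.

\medskip\noindent\textbf{Algorithm 2 (multi-index).}
\emph{Inputs:} $\tau$ and a finite list $\cL$ of tuples $(\psi,a,l,b)$. For $t=0,\dots,r-1$:
\begin{enumerate}
\item For each tuple in $\cL$ and each $(c_1,\dots,c_a)\in[t]^a$, query with $\psi$ the tensors
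\[
\hat v_{c_1}\otimes\dots\otimes\hat v_{c_a}\otimes(I_d/\sqrt d)^{\otimes b}\otimes
e_{i_1}\otimes\dots\otimes e_{i_l},\qquad i_1,\dots,i_l\in[d].
\]
\item Set the answers of magnitude at most $2\tau$ to zero, multiply by $d^{b/2}$, and arrange them in a
$d\times d^{l-1}$ matrix. Concatenate these matrices into $\hat G$.
\item Let $P_t$ project onto $\{\hat v_1,\dots,\hat v_t\}^\perp$. Let $\hat v_{t+1}$ be a top left singular vector of
$P_t\hat G$ in the range of $P_t$.
\end{enumerate}
Return $\hat V=(\hat v_1,\dots,\hat v_r)$.

\medskip\noindent\textbf{From queries to samples.} Suppose that $\psi$ is bounded, or that $\sigma$ is a
polynomial and $\epsilon$ is sub-Gaussian. By Gaussian hypercontractivity, each query above has $L^\nu$
norm at most $C\nu^C$. By the Marcinkiewicz--Zygmund inequality, its average over $n$ fresh samples
has error at most $C\nu^{C+1/2}/\sqrt n$ in $L^\nu$. Taking $\nu=\log^2d$ shows that
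$\tilde O(\tau^{-2})$ samples per round implement the oracle with probability $1-d^{-\omega(1)}$.

\medskip\noindent\textbf{ReLU gradients.} For a polynomial link in the CSQ model, the queries with
$b=0$ in Algorithm~1 can be replaced by gradients of a ReLU neuron $\phi$. Following \cite{VE24},
append an independent Gaussian coordinate $x_0$, and let $\tilde w=cw+\sqrt{1-c^2}\,e_0$. The vector
$n_i=e_i-cw_i(1-c^2)^{-1/2}e_0$ is orthogonal to $\tilde w$, so Stein's lemma gives
\[
\E\big[y\,\phi'(\ip{\tilde w}{x}+b_0)\ip{n_i}{x}\big]
=v_i\,\E\big[\sigma'(\ip vx)\,\phi'(\ip{\tilde w}{x}+b_0)\big].
\]
The last expectation is a polynomial in $c\ip wv$. For all but finitely many biases $b_0$, its lowest
term has degree $k-1$. For small fixed $c$, its magnitude is then at least a constant times
$|\ip wv|^{k-1}$, which is all that our analysis uses. The queries with $b\ge1$ are unnecessary if $k\le2$
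or $\|v\|_\infty^2\ge d^{-1/2}$.

\section{Main Results}

\subsection{Single-index Models: The Value of Each Round}

Let $r=1$, $V=v$ and $k=k^\star$. Define
\[
g_j(m)=\max_{0\le b\le j/2}m^{j-2b}d^{-b},\qquad g=g_{k-1},
\]
where $b$ ranges over integers. Given $N>0$, which plays the role of $\tau^{-2}$, set $m_0=0$ and
\begin{equation}\label{eq:rec}
\mu_t=m_t\vee\|v\|_\infty^2,\qquad
m_{t+1}=\sum_{i=1}^d v_i^2\,\mathbf 1\{N v_i^2\,g(\mu_t)\ge1\}.
\end{equation}
The value $m_t$ is nondecreasing in $t$ and $N$, and it is invariant under signed permutations of $v$.

\begin{theorem}\label{thm:single}
Consider either query model, and fix $\eps\in(0,1/2)$ and $\beta>0$. There are $c>0$ and $d_0$ such that the
following hold for all $d\ge d_0$, all unit vectors $v$, all $N>0$ and all $R\ge1$.
\begin{enumerate}
\item[(i)] If $\tau\le cN^{-1/2}$, then Algorithm~1 satisfies $\ip{\hat v}{v}^2\ge(1-\eps)m_R$ for every oracle.
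\item[(ii)] Suppose that $\tau\ge N^{-1/2}\log^{4k+7}d$ and $m_R\le1-\eps$. Consider any algorithm that makes at
most $d^\beta$ queries in $R$ rounds and outputs a unit vector $\hat v$. There are a signed permutation $v'$ of
$v$ and an oracle for the model with direction $v'$ such that $\E\ip{\hat v}{v'}^2\le m_R+2/d$.
\end{enumerate}
\end{theorem}

Algorithm~1 uses no information about $v$. Up to a logarithmic factor in the tolerance, it nevertheless
keeps pace in every round with an algorithm designed for the magnitudes of $v$.

To quantify the value of a round, fix a target $\rho\in(0,1]$. Let $N_R$ be the least $N$ for which
$m_R\ge\rho$, and let $N_\infty=\min_RN_R$.

\begin{corollary}\label{cor:rounds}
Every unit vector satisfies $N_R\le N_\infty^{\,1+(k-1)/(kR)}$. This exponent is sharp. Let $k\ge2$ and
$s\le d$, and let $v$ have the $s$ nonzero entries
\begin{equation}\label{eq:power}
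v_j^2=(j/s)^{1/k}-((j-1)/s)^{1/k},\qquad j\in[s].
\end{equation}
Then $\|v\|_q^q=\Theta(s^{1-q/2})$ for every $q\in[0,2)$, and, uniformly in $R$,
\[
N_R=\Theta\big(s^{1+\frac{k-1}{kR}}\big).
\]
\end{corollary}

For $s=\lfloor d^\alpha\rfloor$, the direction \eqref{eq:power} has the same soft sparsity as a flat $s$-sparse
vector, so the guarantee of \cite{VE24} is $\tilde O(s^k)$. Its query complexity is $s^{2-1/k}$ in one round,
and the exponent decreases strictly with each further round. To reach constant overlap with
$\tau^{-2}=\tilde O(s)$, it is necessary and sufficient to use $\Theta(\log d/\log\log d)$ rounds. Since
$\|v\|_\infty^2\ge d^{-1/2}$, ReLU gradients attain these CSQ rates for polynomial links. Thus incremental
learning can be forced by the magnitudes of a single direction.

\subsection{Multi-index Models: Every Link and Every Sparsity Level}

\begin{theorem}\label{thm:multi}
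Consider either query model. There is a finite list $\cL$, independent of $d$, such that Algorithm~2
makes polynomially many queries in $r$ rounds and satisfies
\[
\err(\hat V)\le C\big(\tau^2d^{\Lambda(\alpha)}\big)^{1-q/2}
\]
for every $V\in\cV_{\alpha,q}$ and every oracle. For a polynomial link of degree $p$ in the CSQ model, one may
take all tuples with $l\ge1$, $a+l+2b\le p$ and $\alpha l+b\le\Lambda(\alpha)$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this identifies the optimal tolerance up to logarithms. In the
setting of \cite{VE24}, it recovers the model subspace from $\tilde O(d^{\Lambda(\alpha)})$ samples, after which
fitting the link is an $r$-dimensional problem.

The non-degeneracy assumption of \cite{VE24} says that $T_2^{\mathrm{id}}$ is invertible. In that case $(1,0)$ or
$(2,0)$ is active at every $U$, so $k^\star\le2$. By Proposition~\ref{prop:values}(a), their multi-index exponent
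$2\alpha$ is CSQ-optimal at \emph{every} sparsity level when $k^\star=2$. When $k^\star=1$, it improves to
$\alpha$ and no further.

\section{Technicalities Around the Lower Bounds}

\textbf{First Technical Difficulty.} Two independent sparse directions have correlation about $d^{-1/2}$
once $s\gg\sqrt d$. A bound based only on the size of this correlation cannot distinguish sparsity levels
above $\sqrt d$. We instead expand the value of a query in polynomials of $V$ and bound their fluctuations
by their expected derivatives. Each derivative contributes a factor $s^{-1/2}$, and averaging the remaining
slots produces the traces in Definition~\ref{def:leap}.

\smallskip\noindent\textbf{Second Technical Difficulty.} The natural prior, with flat columns on disjoint
random supports, can be too easy. Take $\sigma\propto\operatorname{Re}(z_1+\mathrm iz_2)^5$, which is harmonic
and has $\Lambda(\alpha)=5\alpha$ in the CSQ model. Let $\xi_j=V_{j1}+\mathrm iV_{j2}$. The query
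$e_i\otimes d^{-1/2}\sum_je_j^{\otimes4}$ has value proportional to
\[
d^{-1/2}\operatorname{Re}\Big(\xi_i\sum_j\xi_j^4\Big)=\frac{2V_{i1}}{s\sqrt d}.
\]
It reveals the first column at $\tau^{-2}\approx d^{3\alpha+1}$, which is below $d^{5\alpha}$ when $\alpha>1/2$. The
leak comes from the anisotropic fourth moment of the rows. We remove all such leaks by placing the
rows on a spherical design.

\smallskip\noindent\textbf{Third Technical Difficulty.} In Theorem~\ref{thm:single}, the learner makes progress
in every round, so the answers cannot be independent of $v$. After round $t$ we reveal the entries counted
in $m_t$, and we answer with the conditional mean given these entries. The error is governed by the largest
entry still hidden, multiplied by a derivative of the query. The query was chosen before the new entries
were revealed, so this derivative is controlled by the earlier mass $\mu_{t-1}$. This delay produces
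\eqref{eq:rec}.

\section{Discussion}\label{sec:disc}

We determined the query tolerance needed to learn softly sparse index models, and the value of each round
of pruning for a single direction. We close with the limitations of these results.
\begin{itemize}
\item Tolerance bounds apply to methods that must work under arbitrary errors of size $\tau$ in their
statistics, such as errors from finite gradient precision. They are not sample lower bounds. Single-index
models with $k\ge2$ can be learned from $\tilde O(d^{k/2})$ samples by using the randomness of the sampling
error \cite{DNGL23,DPLB24}, and $k/2<\Lambda(\alpha)$ for $\alpha>1/2$. The heuristic $n\approx\tau^{-2}$ therefore
fails throughout this range, as \cite{DH21} found for dense tensor PCA.
\item Our algorithms use knowledge of the link through $k$, $\psi$ and $\cL$. We realized only the trace-free
steps of Algorithm~1 with ReLU gradients.
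\item We do not know a multi-index analogue of \eqref{eq:rec}. There, learning one direction can expose the
support of another.
\end{itemize}

\appendix

\section{Preliminaries for Proofs}\label{app:prelim}

\textbf{The exponents are well defined.} By polarization, $(l,b)$ is inactive at $U$ exactly when every
$\tr^bT^\psi_{a+l+2b}$ vanishes on $U^{\otimes a}\otimes(U^\perp)^{\otimes l}$. Suppose that no pair $(l,0)$ is active at
$U$. Then $\E[\psi(y)\mid z]$ depends only on the projection $z_U$, for every $\psi\in\Psi$. The same follows for
$\sigma$ (in the SQ model, by truncating $y$), which contradicts the minimality of $r$. Activity is an open
condition on $U$, and Grassmannians are compact, so the minima in Definition~\ref{def:leap} are bounded
uniformly in $U$. They take finitely many values, so the maxima are attained.

\smallskip\noindent\textbf{A common form for queries.} There are a probability space $\Omega$ and a function
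$L\in L^2(\Omega\times\R^r)$, with Gaussian measure on $\R^r$, such that the value of every query has the form
\begin{equation}\label{eq:linear}
F(V)=\E_\omega\E_x\big[L(\omega,V^\top x)\,h(x,\omega)\big],\qquad\|h\|\le1 .
\end{equation}
For CSQ, let $\Omega$ be a point and $L=\sigma$. For SQ, let $\Omega=\R$ with the Cauchy law, and let
$L(\omega,z)=\pi(1+\omega^2)\,p_\epsilon(\omega-\sigma(z))$, where $p_\epsilon$ is the noise density. Then
$\|L\|^2\le\pi\|p_\epsilon\|_\infty(1+\E y^2)<\infty$.

Let $T_j(\omega)=\E_z[L(\omega,z)H_j(z)]$. In the SQ model, $T_j^\psi=\E_\omega[\psi(\omega)T_j(\omega)]$. In both models,
therefore, a linear functional that vanishes on all $T_j^\psi$ vanishes on $T_j(\omega)$ almost surely.

Let $h_j(\omega)$ be the Hermite tensors of $h(\cdot,\omega)$. Then $F=\sum_jF_j$, where
\begin{equation}\label{eq:Fj}
F_j(V)=\E_\omega\ip{V^{\otimes j}T_j}{h_j}=\ip{B_j}{V^{\otimes j}},\qquad
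B_j=\E_\omega[h_j\otimes T_j],\qquad\|B_j\|\le\|L\|.
\end{equation}
In the second expression, we regard $V$ as a vector in $\R^d\otimes\R^r$ and $B_j$ as a symmetric tensor on
that space. We write $F_{>J}=\sum_{j>J}F_j$.

\begin{lemma}\label{lem:tail}
If $V,V'$ are i.i.d.\ random orthonormal matrices and $J\ge0$, then
$\E F_{>J}(V)^2\le\|L\|^2\big(\E\|V^\top V'\|_{\rm op}^{2J+2}\big)^{1/2}$.
\end{lemma}
\begin{proof}
Let $L_V$ be the part of $L(\omega,V^\top x)$ of Hermite degree greater than $J$. Then
\[
\E F_{>J}(V)^2=\ip{\E[L_V\otimes L_V]}{h\otimes h}\le\big(\E\ip{L_V}{L_{V'}}^2\big)^{1/2}.
\]
Moreover, $|\ip{L_V}{L_{V'}}|=|\sum_{j>J}\E_\omega\ip{T_j}{(V^\top V')^{\otimes j}T_j}|
\le\|L\|^2\|V^\top V'\|_{\rm op}^{J+1}$.
\end{proof}

\section{Concentration under Signed Permutations}

In this section, $W_0\in\R^{d'\times r'}$ is a fixed matrix whose rows have norm at most $\theta$, and
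$W=\Pi W_0$ for a uniform signed permutation matrix $\Pi$. We write $D^lf=\nabla^lf/l!$.

\begin{lemma}\label{lem:conc}
Let $f$ be a polynomial in $W$ of degree at most $J$, with values in a Euclidean space. For $\nu\ge2$,
\begin{align}
\|f-\E f\|_{L^\nu}&\le\nu\sum_{l=1}^J(5\theta)^l\,\|D^lf(W)\|_{L^\nu},\label{eq:c1}\\
\|f-\E f\|_{L^\nu}&\le C_J\sum_{l=1}^J(\nu\theta)^l\,\|\E D^lf(W)\|,\label{eq:c2}
\end{align}
where $C_J$ depends only on $J$.
\end{lemma}
\begin{proof}
Let $W^i$ be $W$ with row $i$ negated, and let $W^{ij}$ be $W$ with rows $i$ and $j$ exchanged. Put
\[
\Gamma f=\sum_i\|f(W^i)-f(W)\|^2+\frac1{d'}\sum_{i<j}\|f(W^{ij})-f(W)\|^2 .
\]
The walk that transposes two independent uniform indices has spectral gap $2/d'$ \cite{DS81}. Tensorizing
the variance over the permutation and the signs gives $\E\|f-\E f\|^2\le\E\Gamma f$ for every function $f$.

Let $Z=\|f-\E f\|$. Each move is a measure-preserving involution, and
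$z^{\nu/2}-z'^{\nu/2}\le\frac\nu2z^{\nu/2-1}(z-z')$ for $z\ge z'\ge0$. Hence
$\E\Gamma(Z^{\nu/2})\le\frac{\nu^2}2\E[Z^{\nu-2}\Gamma f]$. The variance bound for $Z^{\nu/2}$, together with
$(\E Z^{\nu/2})^2\le\E Z^2\,\E Z^{\nu-2}$, gives
\[
\E Z^\nu\le\E\Gamma f\cdot\E Z^{\nu-2}+\tfrac{\nu^2}{2}\E[Z^{\nu-2}\Gamma f].
\]
By H\"older's inequality, $\|Z\|_{L^\nu}\le\nu\|\sqrt{\Gamma f}\|_{L^\nu}$.

A move adds to $W$ a matrix $\delta$ with $\|\delta\|\le3\theta$, supported on the affected rows. It changes $f$ by
$\sum_{l\ge1}D^lf(W)[\delta^{\otimes l}]$. A given entry of $D^lf$ is involved in at most one negation and at most
$d'-1$ exchanges, so its total weight in $\Gamma$ is at most $2$. The Cauchy--Schwarz and Minkowski
inequalities give $\sqrt{\Gamma f}\le\sqrt2\sum_l(3\theta)^l\|D^lf(W)\|$, which proves \eqref{eq:c1}.

Finally, \eqref{eq:c2} follows by induction on $J$. In \eqref{eq:c1}, bound $\|D^lf\|_{L^\nu}$ by
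$\|\E D^lf\|+\|D^lf-\E D^lf\|_{L^\nu}$, and apply the induction hypothesis to $D^lf$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $W'$ be an independent copy of $W$, and let $\zeta=\theta^4\vee(\|W_0\|^4/d')$. For every integer $b\ge0$,
$\E\|W^\top W'\|^{2b}\le C_{b,r'}\zeta^b$. Consequently,
$\|\E W^{\otimes2b}\|^2=\E\ip{W}{W'}^{2b}\le C'_{b,r'}\zeta^b$.
\end{lemma}
\begin{proof}
Let $p_i=\|(W_0)_{i*}\|^2\le\theta^2$ and $P=\sum_ip_i$. The matrix $W^\top W'$ has the law of $W_0^\top\Pi W_0$.
Khintchine's inequality, applied to each entry, bounds the moment by $C\,\E(\sum_ip_ip_{\pi(i)})^b$, where
$\pi$ is a uniform permutation. For distinct $i_1,\dots,i_c$, Maclaurin's inequality gives
$\E\prod_tp_{\pi(i_t)}\le(P/d')^c$. After expanding the power, the terms with exactly $c$ distinct indices
therefore contribute at most $C\theta^{4(b-c)}(P^2/d')^c\le C\zeta^b$.
\end{proof}

\section{Lower Bounds for Query Methods}

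\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\Lambda=\Lambda(\alpha)$, and let $U$ attain the maximum in its definition. Rotating $\R^r$ preserves
$\cV_{\alpha,q}$, so we may assume that $U$ is spanned by the first $r_0$ coordinates. Write $z=(z_U,z_\perp)$,
$r'=r-r_0$ and $d'=d-r_0$. Fix an integer $J\ge2$ with $\alpha J/2\ge\Lambda+\beta+1$.

\smallskip\noindent\textbf{The prior.} By \cite{SZ84}, there is a finite subset of the unit sphere of $\R^{r'}$ on
which every polynomial of degree at most $J$ has the same average as on the sphere. For $r'=1$, take
$\{\pm1\}$. Let $s$ be the largest multiple of its size not exceeding $d^\alpha-r$. Let $W_0\in\R^{d'\times r'}$ have
$s$ nonzero rows, which list these points equally often, scaled by $\theta=\sqrt{r'/s}$. Then
$W_0^\top W_0=I_{r'}$, and
\begin{equation}\label{eq:design}
\textstyle\sum_i(W_0)_{i*}^{\otimes c}\ \text{ is invariant under }O(r')\text{ for all }1\le c\le J .
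\end{equation}
Set $W=\Pi W_0$ and $V=\operatorname{diag}(I_{r_0},W)\in\cV_{\alpha,q}$. We have $\theta^2\le Cd^{-\alpha}$ and
$\zeta\le C(d^{-2\alpha}\vee d^{-1})\le Cd^{-\alpha}$.

Absorb the first $r_0$ input coordinates, which equal $z_U$, into $\omega$. The value of a query is then a function
$F(W)$ of the form \eqref{eq:linear}--\eqref{eq:Fj}, with $T_j$ replaced by
$S_j(\omega,z_U)=\E_{z_\perp}[L(\omega,z)H_j(z_\perp)]$.

\smallskip\noindent\textbf{Traces of low cost vanish.} We claim that
\begin{equation}\label{eq:vanish}
\tr^bS_{l+2b}=0\ \text{ almost surely, whenever }l\ge1\text{ and }\alpha l+b<\Lambda .
\end{equation}
Split the trace on $\R^r$ as $\tr=\tr_U+\tr_\perp$. The $a$th Hermite coefficient of $\tr^bS_{l+2b}$ in the variable
$z_U$ is a multiple of the restriction of $\tr_\perp^bT_{a+l+2b}(\omega)$ to $U^{\otimes a}\otimes(U^\perp)^{\otimes l}$.
Expand $\tr_\perp^b=(\tr-\tr_U)^b$. Each resulting term is a linear function of the restriction of
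$\tr^cT_{a+l+2b}(\omega)$ to $U^{\otimes(a+2b-2c)}\otimes(U^\perp)^{\otimes l}$, for some $c\le b$. The pair $(l,c)$ costs less
than $\Lambda$, so it is inactive at $U$ and this restriction vanishes. This proves \eqref{eq:vanish}.

\smallskip\noindent\textbf{Expected derivatives.} For $1\le l\le j\le J$, we have
$\E D^lF_j=\binom jlB_j[\E W^{\otimes(j-l)}]$. By sign symmetry, this is zero unless $j-l=2b$ is even.

Consider a block $\E[W_{i_1*}\otimes\dots\otimes W_{i_{2b}*}]$ of $\E W^{\otimes2b}$. It is zero if some index occurs an odd
number of times. Otherwise, it is an average of tensor products of rows of $W_0$, over all assignments of
distinct rows to the distinct indices. Inclusion--exclusion on the distinctness constraints writes it as a
linear combination of tensor products of the power sums in \eqref{eq:design}, with slots permuted. The
block is thus $O(r')$-invariant.

An invariant homogeneous polynomial of degree $2b$ is a multiple of $\|z\|^{2b}$. Contracting the symmetric
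tensor $S_j$ with the block therefore gives a multiple of $\tr^bS_j$. It follows that $\E D^lF_j=0$ if $\tr^bS_j=0$
almost surely.

If $\tr^bS_j$ does not vanish, neither does $S_j$. Then \eqref{eq:vanish} gives both $\alpha l+b\ge\Lambda$ and
$\alpha(l+2b)\ge\Lambda$, and Lemma~\ref{lem:overlap} gives
\[
\theta^{2l}\|\E D^lF_j\|^2\le C\theta^{2l}\zeta^b\le Cd^{-\alpha l}\big(d^{-2\alpha b}\vee d^{-b}\big)\le Cd^{-\Lambda}.
\]

\smallskip\noindent\textbf{Concentration of a query.} Let $\nu=\log^2d$ and $l_0=\lceil\Lambda/\alpha\rceil$. Apply
\eqref{eq:c2} to $F_j$. The terms with $l\le l_0$ are at most $C\nu^{l_0}d^{-\Lambda/2}$. Since $\nu\theta\le1$ for large $d$,
the other terms are at most $C(\nu\theta)^{l_0}\le C\nu^{l_0}d^{-\Lambda/2}$. Hence
$\sum_{j\le J}(F_j-\E F_j)$ has $L^\nu$ norm at most $C\tau/\log d$. By Markov's inequality, its magnitude exceeds
$\tau/2$ with probability at most $e^{-\nu}$.

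Lemmas~\ref{lem:tail} and~\ref{lem:overlap} give $\E F_{>J}^2\le Cd^{-\alpha J/2}$. By Chebyshev's inequality and the
choice of $J$, every fixed query satisfies
\[
\mathbb P\big(|F(W)-\E F|>\tau\big)\le Cd^{-\beta-1}.
\]

\smallskip\noindent\textbf{The oracle.} Let the oracle answer $\E F$ when this is valid, and $F(W)$ otherwise.
Consider also the ideal run, in which every answer is $\E F$. Its queries and output are independent of $W$.
By a union bound, the two runs agree with probability $1-O(1/d)$. Since $\E WW^\top=(r'/d')I$, the ideal
output satisfies $\E\err(\hat V)\ge r'-rr'/d'$. Averaging over the prior gives the first claim.

For the second claim, let $f_W=\sigma(V^\top x)-\E[\sigma\mid z_U]$. Its squared norm $c\in(0,1]$ does not depend
on $W$ or $d$. If the ideal output has $\|\hat f\|>2$, its squared error is at least $1$. Otherwise, its squared
error is at least $(c-\ip{\hat f}{f_W})^2/c$ by Cauchy--Schwarz. Lemma~\ref{lem:tail}, applied with $L=\sigma$ and
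$J=0$, and Lemma~\ref{lem:overlap} give $\E_W\ip{\hat f}{f_W}^2\le C\sqrt\zeta=o_d(1)$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:single}(ii)}

Replace $v$ by a uniformly random signed permutation of itself. If $\tau\ge\|L\|$, zero is always a valid
answer, and the expected squared overlap is $1/d$. We may therefore assume that $\tau<\|L\|$, so that
$N\ge c\log^{8k+14}d$.

Let $\cI_0=\emptyset$ and $\cI_t=\{i:Nv_i^2g(\mu_{t-1})\ge1\}$. Let $u_t$ be the restriction of $v$ to $\cI_t$, and let
$w_t=v-u_t$. Then $\|u_t\|^2=m_t$, and $u_t$ determines $u_0,\dots,u_{t-1}$. Given $u_t$, the vector $w_t$ is a uniform
signed permutation of the remaining entries on the coordinates outside $\cI_t$. These are the smallest
entries of $v$, so their mean square is at most $1/d$.

In the ideal run, a query $F$ of round $t$ receives the answer $\E[F(v)\mid u_t]$. By induction, and after fixing
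the algorithm's randomness, the queries of round $t$ are functions of $u_{t-1}$ and the output is a function of
$u_R$. Therefore
\[
\E\big[\ip{\hat v}{v}^2\mid u_R\big]=\ip{\hat v}{u_R}^2+\E\big[\ip{\hat v}{w_R}^2\mid u_R\big]\le m_R+1/d .
\]
The actual oracle gives the ideal answer when it is valid, and the exact value otherwise. It remains to show
that each ideal answer is invalid with probability $d^{-\omega(1)}$.

Fix $t\le R$, condition on $u_{t-1}$, and fix a query of round $t$. Write $\mu=\mu_{t-1}$ and $\theta=\|w_t\|_\infty$, both of
which are deterministic. Since $\theta^2\le\mu$ and $\mu g_{j-1}(\mu)\le g_j(\mu)$, the definition of $\cI_t$ gives
\begin{equation}\label{eq:theta}
\theta^{2l}g_{k-l}(\mu)\le\theta^2g(\mu)<1/N,\qquad1\le l\le k .
\end{equation}
The case $l=k$ gives $\theta\le C\log^{-4}d$. Since $m_t\le1-\eps$, we also have $\theta^2\ge\eps/d$, and hence
$N\le(d/\eps)^k$. Set $J=\nu=\lceil\log^2d\rceil$, so that $5\theta J\le1$ for large $d$. In \eqref{eq:Fj}, $F_0$ is constant
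and $B_j=0$ for $1\le j<k$.

\smallskip\noindent\textbf{Derivatives given $u_{t-1}$.} Let $v'=u_{t-1}+w'$ be a conditionally independent copy of $v$.
The entries of $w_{t-1}$ have magnitude at most $\sqrt\mu$, so Lemma~\ref{lem:overlap} applies with
$\zeta\le\mu^2\vee d^{-1}$. The odd moments of $\ip{w_{t-1}}{w'}$ vanish. For $e\le k-1$, we get
\[
\|\E v^{\otimes e}\|^2=\E\big(m_{t-1}+\ip{w_{t-1}}{w'}\big)^e
\le C\max_{b\le e/2}\mu^{e-2b}(\mu^2\vee d^{-1})^b=Cg_e(\mu).
\]
For $j\ge k$, apply \eqref{eq:c2} to $B_j[v^{\otimes e}]$, which is a polynomial of degree $e$ in $w_{t-1}$. This gives
\begin{equation}\label{eq:deriv}
\|B_j[v^{\otimes e}]\|_{L^\nu}\le C\sum_{i=0}^e(\nu\sqrt\mu)^i\sqrt{g_{e-i}(\mu)}\le C\nu^k\sqrt{g_e(\mu)},
\end{equation}
with a constant that does not depend on $j$.

\smallskip\noindent\textbf{Low degrees.} Let $k\le j\le J$. Apply \eqref{eq:c1} conditionally on $u_t$, and then take the
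$L^\nu$ norm over $u_t$:
\[
\big\|F_j-\E[F_j\mid u_t]\big\|_{L^\nu}\le\nu\sum_{l=1}^j(5\theta J)^l\,\|B_j[v^{\otimes(j-l)}]\|_{L^\nu}.
\]
Contraction with the unit vector $v$ does not increase the norm of a tensor. For $l\le k$, we thus have
$\|B_j[v^{\otimes(j-l)}]\|\le\|B_j[v^{\otimes(k-l)}]\|$, and \eqref{eq:theta} and \eqref{eq:deriv} bound the summand by
$C(J\nu)^kN^{-1/2}$. For $l>k$, the summand is at most $(5\theta J)^k\|L\|\le CJ^kN^{-1/2}$. Summing over $l$ and $j$
gives a total $L^\nu$ norm of at most $CJ^{2k+3}N^{-1/2}\le C\tau/\log d$. The degrees $j\le J$ therefore contribute
more than $\tau/2$ with probability at most $e^{-\nu}$.

\smallskip\noindent\textbf{High degrees.} Now let $v'=u_t+w'$ be an independent copy of $v$ given $u_t$.
Hoeffding's inequality for the signs gives
$\mathbb P(|\ip{w_t}{w'}|>\eps/2)\le2e^{-\eps^2/(8\theta^2)}$. Outside this event, $|\ip v{v'}|\le1-\eps/2$. By
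Lemma~\ref{lem:tail},
\[
\E[F_{>J}^2\mid u_t]\le\|L\|^2\Big((1-\eps/2)^{2J}+2e^{-\eps^2/(8\theta^2)}\Big)^{1/2}=d^{-\omega(1)}.
\]
Since $\tau^{-2}\le N\le(d/\eps)^k$, Chebyshev's inequality shows that these degrees contribute more than $\tau/2$
with probability $d^{-\omega(1)}$. All estimates are uniform in $v$, $N$ and $t$. A union bound over the $d^\beta$
queries, followed by averaging over the prior, completes the proof. \qed

\section{Guarantees for the Algorithms}

\subsection{Proof of Theorem~\ref{thm:single}(i)}

Let $\cI_t$ be as above. We may assume that $m_R>0$. Then $m_1>0$, so for all $t\ge1$ the set $\cI_t$ contains the
largest entry of $v$, and $\mu_t=m_t$. We show by induction that some probe in round $t$ has
$\ip wv^2\ge\mu_{t-1}/2$. For $t=1$, a basis vector has this property.

By \eqref{eq:query}, the answers for $(w,b)$ form a vector $\kappa v+\xi$, where $\|\xi\|_\infty\le\tau$ and
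$\kappa=T_k^\psi\ip wv^{k-1-2b}d^{-b/2}$. Let $\kappa_*$ be the largest value of $|\kappa|$ in round $t$. Then
$\kappa_*^2\ge(T_k^\psi)^22^{1-k}g(\mu_{t-1})$. For small enough $c$, it follows that
\[
\kappa_*|v_i|\ge2(2+\eps^{-1/2})\tau\qquad\text{for all }i\in\cI_t .
\]
In particular, $\kappa_*\|v\|_\infty\ge4\tau$. The selected vector satisfies
$|\kappa|\|v\|_\infty\ge\kappa_*\|v\|_\infty-2\tau$, and hence $|\kappa|\ge\kappa_*/2$. The set $\cJ$ of surviving entries
therefore contains $\cI_t$.

Every $i\in\cJ$ has $|\kappa v_i|\ge\tau/\sqrt\eps$, so $\|\xi_\cJ\|\le\sqrt\eps\,\|\kappa v_\cJ\|$. The squared sine of the
angle between the new probe $w$ and $v_\cJ$ is thus at most $\eps$. We conclude that
$\ip wv^2\ge(1-\eps)\|v_\cJ\|^2\ge(1-\eps)m_t\ge\mu_t/2$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

\textbf{Choice of $\cL$.} For $0\le t<r$ and linearly independent $u_1,\dots,u_t\in\R^r$, let $\Phi(u_1,\dots,u_t)$ be the
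maximum of
\[
\big|(\tr^bT^\psi_{a+l+2b})[u_{c_1}\otimes\dots\otimes u_{c_a}\otimes w^{\otimes l}]\big|
\]
over tuples in $\cL$, indices $c_i\in[t]$, and unit vectors $w$ orthogonal to $u_1,\dots,u_t$. This function is
continuous. By Definition~\ref{def:leap}, for each orthonormal frame there is a tuple of cost at most
$\Lambda(\alpha)$ that makes it positive. By compactness, there are a finite list $\cL$ of such tuples and $\kappa>0$ such
that $\Phi\ge\kappa$ whenever the Gram matrix of the $u_i$ is within $\kappa$ of the identity. For a polynomial link in
the CSQ model, only orders up to $p$ can contribute.

\smallskip\noindent\textbf{Pruning error.} Let $\delta^2=(\tau^2d^{\Lambda(\alpha)})^{1-q/2}$. Since $\err\le r$, we may assume
that $\delta$ is smaller than a suitable constant. Let $G$ be the matrix formed from exact answers without
pruning. By \eqref{eq:query}, each of its blocks is a flattening of $V^{\otimes l}M$, where
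\[
M=(\tr^bT^\psi_{a+l+2b})[V^\top\hat v_{c_1}\otimes\dots\otimes V^\top\hat v_{c_a}],\qquad\|M\|\le C.
\]
Hence $\|G\|\le C$, and the columns of $G$ lie in the column space of $V$. The entry $(i_1,\dots,i_l)$ of a block has
magnitude at most $C\prod_c\|V_{i_c*}\|$. The $q$th powers of these magnitudes therefore sum to at most
$Cd^{\alpha l(1-q/2)}$; for $q=0$, this counts the nonzero entries.

Put $\tau'=\tau d^{b/2}$, and consider an entry with exact value $\gamma$. If it survives, then $|\gamma|>\tau'$ and its
error is at most $\tau'$. If it is removed, its error is $|\gamma|\le3\tau'$. In both cases the squared error is at most
$9\min(|\gamma|,\tau')^2\le9\tau'^{\,2-q}|\gamma|^q$. Summing and using $\alpha l+b\le\Lambda(\alpha)$ gives
$\|\hat G-G\|\le C\delta$.

\smallskip\noindent\textbf{Induction.} Suppose that $\hat v_1,\dots,\hat v_t$ are within $C\delta$ of the column space of
$V$. The Gram matrix of $u_i=V^\top\hat v_i$ is then within $C\delta^2$ of the identity. Hence some block has
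$|M[w^{\otimes l}]|\ge\kappa$ for a unit vector $w$ orthogonal to all $u_i$. The vector $Vw$ is orthogonal to all $\hat v_i$,
so $\|P_tG\|_{\rm op}\ge\kappa$ and $\|P_t\hat G\|_{\rm op}\ge\kappa/2$. For the corresponding right singular vector $\xi$,
\[
\|P_t\hat G\|_{\rm op}\,\hat v_{t+1}=G\xi+(\hat G-G)\xi-\sum_{i\le t}\ip{\hat v_i}{\hat G\xi}\,\hat v_i .
\]
Each term on the right is within $C\delta$ of the column space of $V$. So is $\hat v_{t+1}$, with a larger constant.
After $r$ steps, $\err(\hat V)=\|(I-VV^\top)\hat V\|^2\le C\delta^2$. \qed

\section{Computing the Exponents}

\subsection{Proof of Proposition~\ref{prop:values}}

(a) Pairs with $b=0$ give $\Lambda(\alpha)\le\alpha k^\star$. Let $U$ attain $k^\star$, and let $(l,b)$ be active at $U$.
Expanding the traces in a basis adapted to $U$ shows that some $(l',0)$ with $l\le l'\le l+2b$ is active. Hence
$l+2b\ge k^\star$. If $\alpha\le1/2$, then $\alpha l+b\ge\alpha(l+2b)\ge\alpha k^\star$. If $\alpha>1/2$, then
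\[
\alpha l+b=(l+2b)/2+(\alpha-1/2)\,l\ge k^\star/2+\alpha-1/2 .
\]
If $k^\star\le2$, a pair with $b\ge1$ costs at least $1+\alpha\ge\alpha k^\star$.

(b) Every pair satisfies $l+b\ge\alpha l+b+1-\alpha$.

(c) The only subspace is $U=0$. The least cost among pairs with $l+2b=j$ is
$\min\{\alpha j,\alpha l_j+(j-l_j)/2\}$, and this is nondecreasing in $j$.

(d) Here $\tr^bT_k\propto\sum_je_j^{\otimes(k-2b)}$, so $U=0$ gives the value in (c). At any other $U$, some $(l,0)$ with
$l\le k$ is active. For even $k$, we have $\tr^{k/2-1}T_k\propto I$, so $(2,k/2-1)$ is active. For odd $k$, let
$\mathbf 1=\sum_je_j$. If $\mathbf 1\notin U$, then $(1,(k-1)/2)$ is active. If $\mathbf 1\in U$, then
$(\tr^{(k-3)/2}T_k)[\mathbf 1]\propto I$, so $(2,(k-3)/2)$ is active, and it costs no more.

(e) The only nonzero Hermite tensor has order $k$ and is traceless. Thus $k^\star=k$, and $(k,0)$ is the only pair
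active at $U=0$.

(f) The tensor $T_l\propto\operatorname{Re}(1,\mathrm i)^{\otimes l}$ is traceless. The pairs active at $U=0$ are $(l,0)$ and
$(2b+1-2c,c)$ for $0\le c\le b$. Their least cost is $\min\{\alpha l,\alpha+b\}\ge2\alpha$. If $U$ is spanned by
$u=(\cos\varphi,\sin\varphi)$, take $w=(-\sin\varphi,\cos\varphi)$. Then $T_l[u^{\otimes(l-1)}\otimes w]\propto\sin l\varphi$ and
$T_l[u^{\otimes(l-2)}\otimes w^{\otimes2}]\propto\cos l\varphi$. One of them is nonzero, so the least cost at $U$ is at most
$2\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:rounds}}

Order the entries by decreasing magnitude, so that each $\cI_t$ is an initial segment. Let
$M_j=\sum_{i\le j}v_i^2$ for $j\ge1$, with the convention $M_0=M_1$. Let $j^*\ge1$ be the first index with
$M_{j^*}\ge\rho$. Before index $j$ enters, the state $\mu_t$ is at most $M_{j-1}$, with equality once all earlier
indices have entered. Hence $N_\infty$ is the least $N$ such that
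\begin{equation}\label{eq:ninf}
Nv_j^2\,g(M_{j-1})\ge1\qquad\text{for all }j\le j^* .
\end{equation}

Run \eqref{eq:rec} with $N=\gamma N_\infty$, where $\gamma=g(\mu_0)^{-1/R}\ge1$, and suppose that $m_R<\rho$. For
$1\le t\le R$, let $j\le j^*$ be the first index outside $\cI_t$. Then $\mu_t=M_{j-1}$, and
\[
\gamma N_\infty v_j^2\,g(\mu_{t-1})<1\le N_\infty v_j^2\,g(\mu_t).
\]
Thus $g(\mu_R)>\gamma^Rg(\mu_0)=1$, which is impossible. So $N_R\le N_\infty g(\mu_0)^{-1/R}$. Since
$g(\mu_0)\ge\mu_0^{k-1}$, the case $j=1$ of \eqref{eq:ninf} gives
$g(\mu_0)^k\ge(\mu_0g(\mu_0))^{k-1}\ge N_\infty^{-(k-1)}$. This proves the general bound.

For \eqref{eq:power}, we have $M_j=(j/s)^{1/k}\ge d^{-1/2}$ for $j\in[s]$, so $g(M_j)=M_j^{k-1}$. By concavity,
\[
\frac{M_j^{1-k}}{ks}=\frac{M_j}{kj}\le v_j^2\le\frac{M_j}{j}=\frac{M_j^{1-k}}{s}.
\]
In particular $v_j^2\ge1/(ks)$, which with H\"older's inequality gives $\|v\|_q^q=\Theta(s^{1-q/2})$. Since
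$(M_{j-1}/M_j)^{k-1}\ge1/2$, condition \eqref{eq:ninf} holds with $N=2ks$. The general bound then gives
$N_R\le(2k)^2s^{1+(k-1)/(kR)}$.

Conversely, suppose that $m_R\ge\rho$. For $1\le t\le R$, the last index $j$ of $\cI_t$ has $M_j=\mu_t$, so
\[
1\le Nv_j^2\mu_{t-1}^{k-1}\le(N/s)(\mu_{t-1}/\mu_t)^{k-1}.
\]
Multiplying over $t$ gives $\rho^{k-1}\le(N/s)^Rs^{-(k-1)/k}$. Hence
$N_R\ge\rho^{k-1}s^{1+(k-1)/(kR)}$. \qed

\end{document}
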